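# Perfect simulation without an atom: impossibility and sharp running-time exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Pi$ be a Markov kernel that can be simulated but not evaluated, and that satisfies a known minorization $\Pi(x,\cdot)\ge\beta\nu$. When $\nu$ has an atom, the invariant distribution $\pi$ can be sampled exactly in finite expected time by atomic regeneration. We determine what is possible otherwise. Without further assumptions, an exact sampler exists if and only if $\nu$ has an atom. If $\Pi$ has a density in a known $s$-Hölder ball in dimension $d$, exact sampling becomes possible. The number of simulated transitions can then have finite moments of any order below $s/(2s+d)$, but of no order above it. For sampling a single bit of a draw from $\pi$, the threshold is $1/2+s/(2s+d)$. Hence no Hölder class allows even the first binary digit of a stationary sample to be generated in finite expected time. In contrast, every such class admits unbiased estimators with finite variance and finite expected cost, without coupling or regeneration. The lower bounds come from showing that a fast exact sampler would have to simulate the entire stationary past of its output.

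*Keywords:* Bernoulli factory; Lower bounds; Minorization; Perfect simulation; Regeneration; Unbiased estimation.

## 1 Introduction

Let $\Pi$ be a Markov kernel on a general state space $\mathsf X$, and suppose that

$$\Pi(x,\cdot)\ge\beta\nu(\cdot),\qquad x\in\mathsf X, \tag{1}$$

for a known $\beta\in(0,1)$ and a known probability measure $\nu$. Approximate sampling from the invariant distribution $\pi$ is then easy, since $k$ transitions leave a total variation error of at most $(1-\beta)^k$. Exact sampling is also easy if the split chain of Nummelin (1978) and Athreya and Ney (1978) can be simulated (Murdoch and Green, 1998; Hobert and Robert, 2004). The usual way of simulating it requires transition densities, which a complex simulator rarely provides.

Exact sampling from a simulator alone is well understood on finite spaces (Asmussen et al., 1992; Lovász and Winkler, 1995; Propp and Wilson, 1998). On general spaces, the closest work is that of Lee, Doucet and Łatuszyński (2014). They showed that if $\nu$ is a point mass, a Bernoulli factory can replace the densities, and $\mathcal O(1/\beta)$ expected transitions give a perfect sample. For other chains they add an artificial atom, following Brockwell and Kadane (2005), which needs information beyond the simulator.

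This leaves open whether the atom is needed. The non-existence results of Asmussen et al. (1992) and Henderson and Glynn (2003) do not decide the question, because they concern classes with no uniform control of convergence or of tour lengths. The infinite expected running times discussed by Flegal and Herbei (2012) are properties of particular algorithms.

We answer the question for all algorithms. Define the *critical moment* of a task as the supremum of those $r$ for which some algorithm performs it with a number of transitions whose $r$th moment is bounded over the class of kernels. Our results are the last two rows of the following table.

| Known about $\Pi$, besides (1) | A sample from $\pi$ | One bit of such a sample |
|---|---|---|
| $\nu$ has an atom | finite mean (Lee et al., 2014) | finite mean |
| $\nu$ uniform, $s$-Hölder density in dimension $d$ | critical moment $\dfrac{s}{2s+d}$ | critical moment $\dfrac12+\dfrac{s}{2s+d}$ |
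| $\nu$ has no atom, no regularity | impossible | critical moment $\dfrac12$ |

Every critical moment in the table is less than one. The last column shows that the obstruction does not come from asking for a real number to infinite precision.

The lower bounds rest on a regress. We perturb the kernel at a scale too fine for a fast algorithm to resolve. Exactness then forces the output to be one of the simulated states, and forces the state from which it was simulated to have law $\pi$ too. Returning that earlier state gives another exact sampler with the same cost. The argument can be repeated indefinitely, which no finite computation can accommodate.

Several tools are borrowed. The perturbations are the hypercubes of Assouad (1983), and $s/(2s+d)$ is the minimax exponent of density estimation (Tsybakov, 2009). The algorithms use randomized telescoping series (Rhee and Glynn, 2015), sample splitting for a bilinear functional in the spirit of Bickel and Ritov (1988), and the linear Bernoulli factory of Huber (2016).

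Section 2 describes the model of computation. Section 3 shows that an atom is necessary. Section 4 treats smooth densities, and Section 5 discusses unbiased estimation and the scope of the results. Proofs are in Appendix A.

## 2 Perfect simulation from a simulator

Throughout, $\mathsf X$ is a standard Borel space. We write $\mu(h)=\int h\,d\mu$ and use one symbol for a measure and its density. The total variation norm is $\|\mu\|=|\mu|(\mathsf X)$, and $\|\xi\|_{L^q}=(\mathbb E|\xi|^q)^{1/q}$. A $\theta$-coin is a Bernoulli variable with mean $\theta$.

### 2.1 Minorization

Let $\mathcal K(\beta,\nu)$ be the class of kernels satisfying (1), and put $\rho=1-\beta$. Each such kernel contracts by the factor $\rho$ both the oscillation of a function and the norm of a signed measure of total mass zero. For bounded $f$,

$$\pi=\beta\nu\sum_{k\ge0}(\Pi-\beta\nu)^k,\qquad \hat f:=\sum_{k\ge0}(\Pi-\beta\nu)^kf\quad\text{satisfies}\quad \hat f-\Pi\hat f=f-\pi(f). \tag{2}$$

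Since $\Pi-\beta\nu$ has norm $\rho$, both $\pi$ and $\hat f$ are Lipschitz functions of $\Pi$ for the distance $\sup_x\|\Pi(x,\cdot)-\Pi'(x,\cdot)\|$.

### 2.2 Algorithms

At step $t$ an algorithm chooses any state $X_t$, as a measurable function of its own random numbers and of $Y_1,\dots,Y_{t-1}$. It then calls the simulator and receives a fresh draw $Y_t\sim\Pi(X_t,\cdot)$. Let $\mathcal F_t$ be generated by the random numbers and $Y_1,\dots,Y_t$. The algorithm halts at a stopping time $T$ and returns an $\mathcal F_T$-measurable output. Only calls are counted, and the output need not be a state that has been visited.

**Problem 1.** Output $Z\sim\pi$.

**Problem 2.** For a given set $A$ with $0<\nu(A)<1$, output a $\pi(A)$-coin $H$.

An algorithm *solves* a problem on a class if, for every kernel in the class, $T<\infty$ almost surely and the output has the required law.

### 2.3 Ancestry

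If $z=Y_t$ for some $t\le T$ and $z$ is not an atom of $\nu$, define the *parent* of $z$ by $\operatorname{pa}(z)=X_t$. Otherwise set $\operatorname{pa}(z)=\partial$, a cemetery state. We put $\operatorname{pa}(\partial)=\partial$, and all functions vanish at $\partial$.

The kernels used in our lower bounds have no point masses outside the atoms of $\nu$. A response $Y_t$ that is not such an atom therefore differs almost surely from $X_1,\dots,X_t,Y_1,\dots,Y_{t-1}$. It follows that parents are well defined, that $\operatorname{pa}^k(X_t)$ is $\mathcal F_{t-1}$-measurable, and that

$$\operatorname{pa}^k(Z)\ne\partial\ \Rightarrow\ T\ge k,\qquad \operatorname{pa}^k(X_t)\ne\partial\ \Rightarrow\ t>k. \tag{3}$$

## 3 Necessity of a singleton atom

Let $w$ be the total mass of the atoms of $\nu$.

**Theorem 1.** *Problem 1 can be solved on $\mathcal K(\beta,\nu)$ if and only if $w>0$. If $0<w<1$, there is a kernel in the class under which every solution satisfies*

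$$\mathbb P(T\ge k)\ \ge\ \mathbb P\{\operatorname{pa}^k(Z)\ne\partial\}=(1-\beta w)^k,\qquad k\ge1.$$

Sufficiency is due to Lee et al. (2014, Section 3), whose algorithms use $\mathcal O(1/\{\beta\nu(\{a\})\})$ expected calls for any atom $a$. Theorem 1 gives the lower bound $1/(\beta w)-1$. Thus, when $\nu$ consists of one atom and a diffuse part and $\beta w\le1/2$, their method is optimal up to a universal constant. The diffuse part of the minorization cannot be exploited, however large it is.

The multigamma coupler solves Problem 1 with a geometric number of draws from the residual kernel. This gives the following consequence.

**Corollary 1.** *If $\nu$ has no atom and $0<\epsilon\le\beta$, no algorithm samples from $\{\Pi(x,\cdot)-\epsilon\nu\}/(1-\epsilon)$ for all inputs $x$ and all $\Pi\in\mathcal K(\beta,\nu)$.*

## 4 Perfect simulation for Markov chains with smooth transition densities

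### 4.1 The critical moments

Let $\mathsf X=\mathbb R^d/\mathbb Z^d$ and let $\nu=\lambda$ be Lebesgue measure. For $s>0$, let $\|\cdot\|_s$ be the usual Hölder norm. It controls the derivatives up to order $\lceil s\rceil-1$, and the Hölder seminorm of exponent $s-\lceil s\rceil+1$ of the highest ones. Fix $L>1$. Let $\mathcal H$ be the class of kernels $\Pi(x,dy)=p(x,y)\,dy$ with $p\ge\beta$ and $\|p\|_s\le L$, the norm being taken on $\mathsf X^2$. This norm makes $\mathcal H$ a complete metric space. Put

$$\alpha=\frac{s}{2s+d},\qquad r_1=\alpha,\qquad r_2=\frac12+\alpha .$$

**Theorem 2.** *Let $i\in\{1,2\}$.*

1. *If $0<r<r_i$, some algorithm solves Problem $i$ on $\mathcal H$ with $\sup_{\Pi\in\mathcal H}\mathbb E_\Pi T^r<\infty$.*
2. *If $r>r_i$, every algorithm that solves Problem $i$ on $\mathcal H$ has $\mathbb E_\Pi T^r=\infty$ for all $\Pi$ in a dense $G_\delta$ subset of $\mathcal H$.*

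*In particular, every solution of either problem has infinite expected running time for a generic kernel in $\mathcal H$.*

**Corollary 2.** *If $\nu$ is any probability measure without atoms, the critical moment of Problem 2 on $\mathcal K(\beta,\nu)$ is $1/2$.*

In Sections 4.2–4.4, constants $C$ and $C_q$ are known to the algorithm. They do not depend on $\Pi$ or on the summation indices.

### 4.2 A Bernoulli factory for series

Huber (2016, Theorem 1) proves the following. Given $a>1$ and $\epsilon>0$, one can flip an $a\theta$-coin using at most $9.5a/\epsilon$ flips of a $\theta$-coin on average, provided $a\theta\le1-\epsilon$. We use this to turn a series of unbiased estimates into a coin. For the general relation between such estimates and coins, see Łatuszyński et al. (2011).

**Proposition 1.** *Let $0<r<r'<1$ and $c>0$. For $\iota$ in a countable set, suppose that $\xi_\iota$ can be simulated with at most $n_\iota$ calls, where $n_\iota\ge1$. Suppose also that, for known $n_\iota$ and $\varepsilon_\iota\ge1/n_\iota$,*

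$$|\xi_\iota|\le Cn_\iota,\qquad \|\xi_\iota\|_{L^q}\le C_q\varepsilon_\iota\ \text{ for all }q\ge2,\qquad \sum_\iota\varepsilon_\iota n_\iota^{r'}<\infty. \tag{4}$$

*If $\theta=\sum_\iota\mathbb E\xi_\iota$ lies in $[c,1-c]$, then a $\theta$-coin can be flipped with $\mathbb ET^r$ bounded in terms of the known quantities only.*

### 4.3 An algorithm for Problem 1

Choose a smooth, even, compactly supported function $\kappa$ on $\mathbb R^d$, with integral one and with vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $S_0=0$ and

$$S_\ell h(x)=\int\kappa(z)h(x+2^{-\ell}z)\,dz\quad(\ell\ge1),\qquad R_\ell=I-S_\ell,\qquad D_\ell=S_{\ell+1}-S_\ell .$$

Write $\delta_\ell=2^{-\ell s}$ and $K_\ell=2^{\ell d}$. Taylor's formula gives

$$\|R_\ell h\|_\infty+\|D_\ell h\|_\infty\le C\delta_\ell\|h\|_s. \tag{5}$$

The operators $S_\ell$ and $D_\ell$ have symmetric densities $S_\ell(x,y)$ and $D_\ell(x,y)$. These are bounded by $CK_\ell$ and have $L^1$ norm at most $C$ in either variable.

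Let $k_\ell=1+\lceil\ell s/\beta\rceil$. For $y\in\mathsf X$, let $\xi_\ell(y)$ be the average of $\lceil K_\ell/\delta_\ell^2\rceil$ independent copies of

$$S_{\ell+1}(y,Y')-S_\ell(y,Y),\qquad Y'\sim\lambda\Pi^{k_{\ell+1}},\quad Y\sim\lambda\Pi^{k_\ell}.$$

**Proposition 2.** *We have $\sum_{\ell\ge0}\mathbb E\xi_\ell(y)=\pi(y)$. Condition (4) holds uniformly in $y$ for every $r'<\alpha$, with $\varepsilon_\ell=\delta_\ell$ and $n_\ell=C(\ell+1)K_\ell/\delta_\ell^2$.*

Since $\beta\le\pi(y)\le L$, this permits rejection sampling.

> **Algorithm 1.** A perfect sample from $\pi$.
>
> 1. Sample $y\sim\lambda$.
> 2. Flip a $\pi(y)/(2L)$-coin by applying Proposition 1 to the variables $\xi_\ell(y)/(2L)$.
> 3. If it shows 1, output $y$. Otherwise return to step 1.

### 4.4 An algorithm for Problem 2

Telescoping over the length of the run alone gives the exponent $1/2$. To improve on this, we write each increment as a sum of inner products of two small functions, and estimate the two functions independently.

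Let $f=\mathbf 1_A$, fix an integer $J\ge2+d/(2s)$, and put

$$\mu_k=\lambda\Pi^{k+2}-\lambda\Pi^k,\qquad g_k=\Pi^{k+1}f-\lambda\Pi^{k+1}f .$$

We show in Appendix A.2 that

$$\pi(A)=\lambda\Pi^{J+1}f+\sum_{k\ge0}\sum_{\ell\ge0}\sum_{j=1}^J\ \underbrace{\mu_k(\Pi R_{\ell+1})^{j-1}\Pi}_{m}\ D_\ell\ \underbrace{(\Pi R_\ell)^{J-j}g_k}_{g}. \tag{6}$$

Each $R_\ell$ is a known signed kernel of bounded total variation, so it can be simulated by a random move carrying a bounded signed weight. Hence $\mathcal O(k+1)$ calls produce either of the following:

- a pair $(V,Y)$ with $|V|\le C$ and $\mathbb E\{Vh(Y)\}=m(h)$ for all bounded $h$;
- for a given $x$, a variable $G(x)$ with $|G(x)|\le C$ and mean $g(x)$.

The law of $Y$ has density at most $L$, because its last move is drawn from $\Pi$.

> **Algorithm 2.** An unbiased estimate of term $(k,\ell,j)$ in (6).
>
> 1. Set $\gamma=\delta_\ell\rho^k$ and $N=\lceil K_\ell/\gamma^2\rceil$.
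> 2. Simulate $N$ independent pairs $(V_e,Y_e)$, and set $\widehat m(x)=N^{-1}\sum_eV_eD_\ell(Y_e,x)$.
> 3. Independently sample $U_1,\dots,U_N\sim\lambda$, and simulate $G_e(U_e)$ for each $e$.
> 4. Output $\xi_{k\ell j}=N^{-1}\sum_e\widehat m(U_e)G_e(U_e)$.

**Proposition 3.** *Identity (6) holds, and $\xi_{k\ell j}$ is unbiased for the corresponding term. Condition (4) holds for every $r'<1/2+\alpha$, with*

$$\varepsilon_{k\ell j}=\gamma^2K_\ell^{-1/2},\qquad n_{k\ell j}=C(k+1)K_\ell/\gamma^2 .$$

The first term of (6) is estimated by a single run. By (1), $\pi(A)\ge\beta\lambda(A)$ and $\pi(A^c)\ge\beta\lambda(A^c)$. Proposition 1 therefore yields a $\pi(A)$-coin.

### 4.5 The ancestry of a fast exact algorithm

Both lower bounds follow from one statement about a random signed measure $\Lambda$ attached to a run. For Problem 1, let $\Lambda$ be the unit mass at $Z$, and let $c_\Pi=1$. For Problem 2, let $b$ be the indicator of a dyadic cube, and set

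$$\Lambda(\varphi)=H\sum_{t\le T}W_t\,\varphi(X_t),\qquad W_t=b(Y_t)-\Pi b(X_t),\qquad c_\Pi=\Pi(b\hat f)-(\Pi b)(\Pi\hat f), \tag{7}$$

with $f=\mathbf 1_A$. This is a likelihood ratio estimator of the sensitivity of $\mathbb EH$ to the kernel (Glynn, 1990). It is used only in the analysis.

**Proposition 4.** *Let $O\subset\mathcal H$ be open in the affine space of $s$-Hölder functions $p$ with $\int p(x,y)\,dy=1$. Suppose that an algorithm solves Problem $i$ on $O$, and that $\sup_{\Pi\in O}\mathbb E_\Pi T^r<\infty$ for some $r>r_i$. Then for all $\Pi\in O$, all $k\ge0$ and all continuous $\varphi$,*

$$\mathbb E_\Pi\,\Lambda(\varphi\circ\operatorname{pa}^k)=\pi(\varphi\,\Pi^kc_\Pi). \tag{8}$$

For Problem 1, this says that the output has ancestors in every generation, each with law $\pi$. That contradicts (3).

The exponents have a simple interpretation. A pattern at scale $1/m$ can have amplitude $m^{-s}$, and reading it takes about $t=m^{2s+d}$ calls. To escape (8), an algorithm for Problem 1 must read it with probability about $m^{-s}=t^{-\alpha}$. In Problem 2, a run of length $t$ has weight of order $\sqrt t$ in (7), so probability $t^{-\alpha-1/2}$ is enough.

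## 5 Discussion

### 5.1 Unbiased estimation without couplings

The unbiased estimators of Glynn and Rhee (2014) and Jacob et al. (2020) require a coupling or detectable regenerations. Any amount of Hölder regularity can replace them.

**Corollary 3.** *For every measurable $f:\mathsf X\to[0,1]$, there is an unbiased estimator of $\pi(f)$ that uses only the simulator, and whose variance and expected number of calls are bounded over $\mathcal H$.*

Exact estimation is thus possible at the usual Monte Carlo rate, on a class where exact simulation of one bit has infinite expected cost.

### 5.2 Remarks

The exponent $1/2+\alpha$ also applies to any fixed number of digits. Given a finite partition into sets $A_j$ of positive measure, choose $j$ uniformly, flip a $\pi(A_j)$-coin, and repeat until the first success.

Nacu and Peres (2005) showed that a real analytic function of one coin probability, with values in $(0,1)$, has a factory with exponential tails on compact intervals. By (2), $\pi(A)$ is an analytic function of $\Pi$. Theorem 2 shows that for this infinite-dimensional input even a finite mean is unattainable.

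On finite spaces, Göbel et al. (2024) convert rapid mixing into efficient perfect sampling, using occasional exact computation of transition probabilities. They raise the question of continuous spaces, and of avoiding such computations there. Our results show that a simulator and a mixing bound are not enough.

The lower bounds concern the access described in Section 2.2. They do not apply when densities can be evaluated, or when the simulator's random inputs can be reused to couple trajectories. In particular they are consistent with the artificial atoms of Lee et al. (2014), which are built from the target density or from the structure of the model. They show that some such additional information is indispensable. Our algorithms are designed to attain the exponents, and we make no claim of practical efficiency. We have not settled the endpoints $r=r_i$.

## Appendix A Proofs

### A.1 Proof for Section 3

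**Proof of Theorem 1.** Sufficiency was discussed after the statement. Suppose that $w<1$ and that an algorithm solves Problem 1.

Write $\nu=\nu_0+(1-w)\lambda$, where $\nu_0$ is the atomic part. By the isomorphism theorem for diffuse measures, we may identify the complement of the atoms with $[0,1)$, and $\lambda$ with Lebesgue measure. Divide $[0,1)$ into $K$ equal cells. For $\sigma\in\{-1,1\}^K$, let $\chi_\sigma$ equal $\sigma_j$ on the left half of cell $j$, $-\sigma_j$ on its right half, and zero at the atoms. Put $\varrho=1-\beta w$, and for $0\le\theta\le(1-\beta)/2$ define

$$\Pi_\sigma(x,dy)=\beta\nu_0(dy)+\varrho\,[1+\theta\{1+\chi_\sigma(x)\}\chi_\sigma(y)]\,\lambda(dy).$$

This kernel satisfies (1), since $\varrho(1-2\theta)\ge\beta(1-w)$. Also $\Pi_\sigma\chi_\sigma=\varrho\theta(1+\chi_\sigma)$, so its invariant distribution satisfies

$$\pi_\sigma(\chi_\sigma)=\sum_{k\ge1}\varrho^k\theta^k. \tag{9}$$

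Let $\mathbb P_0$ be the law of a run when $\theta=0$. It depends on neither $K$ nor $\sigma$. The law of a run under $\Pi_\sigma$ has density

$$\mathcal L_\sigma=\prod_{t\le T}[1+\theta\{1+\chi_\sigma(X_t)\}\chi_\sigma(Y_t)]$$

with respect to $\mathbb P_0$. Let $E_K$ be the event that distinct points of $[0,1)$ among $Z$ and the $X_t,Y_t$, $t\le T$, lie in distinct cells. A run contains finitely many points, so $\mathbb P_0(E_K)\to1$ as $K\to\infty$.

Fix a run in $E_K$ and let $\sigma$ be uniform. The values of $\chi_\sigma$ at its distinct non-atomic points are independent fair signs. Each non-atomic $Y_t$ is a new point. Hence $\mathcal L_\sigma$ is the density of the law that generates the signs $\chi_\sigma(Y_t)$ in order, with conditional means $\theta\{1+\chi_\sigma(X_t)\}$, and leaves the other signs fair. Induction along the ancestry gives

$$\mathbb E_\sigma\mathcal L_\sigma=1,\qquad \mathbb E_\sigma\{\mathcal L_\sigma\chi_\sigma(Z)\}=\sum_{k\ge1}\theta^k\,\mathbf 1\{\operatorname{pa}^k(Z)\ne\partial\}.$$

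By the first identity, $E_K$ has probability $\mathbb P_0(E_K)$ under the mixture over $\sigma$ as well. Average (9) over $\sigma$, use exactness and $|\chi_\sigma|\le1$, and let $K\to\infty$. We obtain

$$\sum_{k\ge1}\theta^k\,\mathbb P_0\{\operatorname{pa}^k(Z)\ne\partial\}=\sum_{k\ge1}\varrho^k\theta^k .$$

This holds for an interval of values of $\theta$, so the coefficients agree. By (3), $\mathbb P_0(T\ge k)\ge\varrho^k$. If $w=0$ then $\varrho=1$, which contradicts $T<\infty$. ∎

### A.2 Proofs for Sections 4.2–4.4

**Proof of Proposition 1.** Call an unbiased estimator an $(a,v)$-estimator if its absolute value is at most $a$ and the $r$th moment of its cost is at most $v$, where $v\ge1$. We write $\theta$ as a series whose terms have such estimators, with $\sum av<\infty$.

Drop the index $\iota$ and let $h=\varepsilon n^{r'-r}$. Then $\xi$ equals its truncation to $[-h,h]$, plus $(\xi-h)_+$, minus $(-\xi-h)_+$. The truncation is an $(h,n^r)$-estimator of its mean, and $hn^r=\varepsilon n^{r'}$ is summable.

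Each of the other two variables lies in $[0,Cn]$, and its mean $z$ satisfies

$$z\le \mathbb E|\xi|^q/h^{q-1}\le e:=C_q^q\,\varepsilon\,n^{-(q-1)(r'-r)} .$$

Comparison with a uniform variable gives a $z/(Cn)$-coin. Huber's factory, or thinning if the multiplier is at most one, turns this into a $z/(2e)$-coin with $\mathcal O(n/e)$ expected flips. Multiply the result by $2e$. By Jensen's inequality, this is a $(2e,\mathcal O((n^2/e)^r))$-estimator of $z$. For a large fixed $q$, the product of its two parameters is

$$\mathcal O(e^{1-r}n^{2r})=\mathcal O(\varepsilon^{1-r})=\mathcal O(\varepsilon n^r),$$

where the last step uses $\varepsilon\ge1/n$. This is summable too.

Now select one term with probability proportional to $a$, and divide its estimate by that probability. The result is unbiased for $\theta$, is bounded by $S=\max\{2,\sum a\}$, and has cost with finite $r$th moment. It yields an $(S-\theta)/(2S)$-coin. Multiplying the success probability by 2 and complementing gives a $\theta/S$-coin. Multiplying by $S$ then gives a $\theta$-coin. Huber's factory applies in these two steps with margins $c/S$ and $c$. The moment bound follows from Wald's identity and $(\sum t_j)^r\le\sum t_j^r$. ∎

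We next use the inequality of Rosenthal (1970). If $\bar\zeta$ is the average of $N$ independent copies of $\zeta$ and $q\ge2$, then

$$\|\bar\zeta-\mathbb E\zeta\|_{L^q}\le C_q\bigl(N^{-1/2}\|\zeta\|_{L^2}+N^{-1+1/q}\|\zeta\|_{L^q}\bigr)\le2C_qN^{-1/2}\|\zeta\|_{L^q}. \tag{10}$$

If $|\zeta|\le CK$, $\mathbb E|\zeta|\le C$ and $N\ge K$, the first inequality gives

$$\|\bar\zeta-\mathbb E\zeta\|_{L^q}\le C_q(K/N)^{1/2}. \tag{11}$$

Smoothness of $p$ in each of its arguments gives

$$\|\Pi h\|_s\le C\|h\|_\infty,\qquad \|\mu\Pi\|_s\le C\|\mu\|. \tag{12}$$

**Proof of Proposition 2.** Let $q_\ell$ be the density of $\lambda\Pi^{k_\ell}$. Then $\|q_\ell\|_s\le C$ and $\|q_\ell-\pi\|_\infty\le C\rho^{k_\ell-1}\le C\delta_\ell$. By (5), $\|S_\ell q_\ell-\pi\|_\infty\le C\delta_\ell$. The means

$$\mathbb E\xi_\ell(y)=S_{\ell+1}q_{\ell+1}(y)-S_\ell q_\ell(y)$$

are therefore $\mathcal O(\delta_\ell)$, and they sum to $\pi(y)$. By (11), $\|\xi_\ell(y)\|_{L^q}\le C_q\delta_\ell$. Also $|\xi_\ell(y)|\le CK_\ell$. Finally,

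$$\varepsilon_\ell n_\ell^{r'}\le C(\ell+1)\,2^{\ell\{r'(2s+d)-s\}},$$

which is summable for $r'<\alpha$. ∎

**Proof of Proposition 3.** We have $\|\mu_k\|\le2\rho^k$, and $g_k=\Pi h$ for a function with $\|h\|_\infty\le\rho^k$. Since $\mu_k$ has total mass zero,

$$\mu_k\Pi^Jg_k=\lambda\Pi^{2k+J+3}f-\lambda\Pi^{2k+J+1}f .$$

These terms sum to $\pi(f)-\lambda\Pi^{J+1}f$. By symmetry and (5) applied to $p(x,\cdot)$, the operators $\Pi R_\ell$ and $\Pi D_\ell$ have norm at most $C\delta_\ell$ on bounded functions. Since $R_0=I$,

$$\Pi^J=\sum_{\ell\ge0}\{(\Pi R_\ell)^J-(\Pi R_{\ell+1})^J\}=\sum_{\ell\ge0}\sum_{j=1}^J(\Pi R_{\ell+1})^{j-1}\Pi D_\ell(\Pi R_\ell)^{J-j}.$$

This proves (6), with absolute convergence. By the choice of $J$, the term $\theta=m(D_\ell g)$ satisfies

$$|\theta|\le C\rho^{2k}\delta_\ell^J\le C\gamma^2K_\ell^{-1/2}.$$

By (12), $\|m\|_s+\|g\|_s\le C\rho^k$, so $\|D_\ell m\|_\infty+\|D_\ell g\|_\infty\le C\gamma$. The variable $\widehat m(x)$ has mean $D_\ell m(x)$. Hence (11) gives $\sup_x\|\widehat m(x)\|_{L^q}\le C_q\gamma$.

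Given $\widehat m$, the output $\xi$ is an average of $N$ independent terms with mean $\lambda(\widehat mg)$. Applying (10) conditionally and then integrating gives

$$\|\xi-\lambda(\widehat mg)\|_{L^q}\le C_q\gamma N^{-1/2}.$$

Moreover, $\lambda(\widehat mg)=N^{-1}\sum_eV_e(D_\ell g)(Y_e)$ is an average of independent terms bounded by $C\gamma$, with mean $\theta$. A second use of (10) gives $\|\lambda(\widehat mg)-\theta\|_{L^q}\le C_q\gamma N^{-1/2}$.

Thus $\mathbb E\xi=\theta$ and $\|\xi\|_{L^q}\le C_q\gamma^2K_\ell^{-1/2}$. Also $|\xi|\le CK_\ell$. Finally,

$$\varepsilon_{k\ell j}\,n_{k\ell j}^{r'}\le C(k+1)\,\rho^{2k(1-r')}\,2^{\ell\{r'(2s+d)-2s-d/2\}},$$

which is summable for $r'<(2s+d/2)/(2s+d)=1/2+\alpha$. ∎

### A.3 Proof of Proposition 4

By decreasing $r$, we may assume $\alpha<r<1/2$ for Problem 1, and $1/2+\alpha<r<1$ for Problem 2.

We use the inequality of Lenglart (1977). A martingale $\Gamma$ started at zero, with predictable quadratic variation $\langle\Gamma\rangle$, satisfies

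$$\mathbb E\max_{t\le\tau}|\Gamma(t)|\le3\,\mathbb E\langle\Gamma\rangle_\tau^{1/2} \tag{13}$$

for every stopping time $\tau$. The $W_t$ in (7) are bounded martingale differences. For Problem 2, every bounded predictable sequence $(a_t)$ therefore satisfies

$$\mathbb E\Bigl|\sum_{t\le T}W_ta_t\Bigr|\le C\,\|b\|_{L^2(\lambda)}\,\sup_t\|a_t\|_\infty\,\mathbb E\sqrt T. \tag{14}$$

The proof is by induction on $k$, simultaneously for all $\Pi\in O$.

**Step 1: the case $k=0$.** For Problem 1 this is exactness. For Problem 2, approximation using (14) allows us to take $\varphi$ and $b$ smooth in this step. For small $\theta>0$, the density

$$p_\theta(x,y)=p(x,y)\,[1+\theta\varphi(x)\{b(y)-\Pi b(x)\}]$$

belongs to $O$. By (2),

$$\pi_\theta(A)-\pi(A)=\pi_\theta(\Pi_\theta-\Pi)\hat f=\theta\,\pi(\varphi c_\Pi)+o(\theta).$$

Let $\zeta_t=W_t\varphi(X_t)$ and $\mathcal L_t=\prod_{l\le t}(1+\theta\zeta_l)$. Since $r>1/2$, we can choose $n=n(\theta)$ with $\theta^2n\to0$ and $n^{-r}=o(\theta)$. The moment assumption gives

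$$\pi_\theta(A)-\pi(A)=\mathbb E\{H(\mathcal L_T-1);T\le n\}+o(\theta).$$

For every $q\ge2$ we have $\mathbb E\mathcal L_n^q\le(1+C_q\theta^2)^n\to1$. With Doob's inequality, this shows that $\max_{t\le n}|\mathcal L_t-1|\to0$ in every $L^q$. Now

$$\frac{\mathcal L_{T\wedge n}-1}{\theta}-\sum_{t\le T\wedge n}\zeta_t=\sum_{t\le T\wedge n}(\mathcal L_{t-1}-1)\zeta_t .$$

By (13), the $L^1$ norm of the right side is at most $C\,\mathbb E(\sqrt T\max_{t\le n}|\mathcal L_t-1|)$. This tends to zero by Hölder's inequality, because $\sqrt T\in L^{2r}$ and $2r>1$. Dividing by $\theta$ and passing to the limit gives $\mathbb E(H\sum_{t\le T}\zeta_t)=\pi(\varphi c_\Pi)$, as required.

**Step 2: the perturbation.** Assume that (8) holds for some $k$. Fix $\Pi\in O$ and smooth functions $u,v$. Fix also a nonzero smooth function $\psi$ supported inside $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. Put $\omega=\int\psi^2$.

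Let $m\to\infty$ through powers of two. Divide $\mathsf X$ into $K=m^d$ cubes $I_j$, and let $\psi_j$ be the copy of $\psi$ on $I_j$, rescaled in its argument only. For $\sigma\in\{-1,1\}^K$, put

$$\chi_\sigma=\sum_j\sigma_j\psi_j,\qquad p_\sigma(x,y)=p(x,y)+\delta\,u(x)\chi_\sigma(y),\qquad \delta=\delta_*m^{-s}.$$

The perturbation has Hölder norm at most $C\delta_*$. We fix $\delta_*>0$ so small that every $p_\sigma$ belongs to $O$. From now on, constants do not depend on $m$, on $\sigma$, or on the truncation level $n$ introduced below. With $t_*=\lceil K/\delta^2\rceil$ we have

$$\delta\asymp t_*^{-\alpha},\qquad \sqrt K\asymp t_*^{1/2-\alpha}. \tag{15}$$

For large $m$, the indicator $b$ is constant on each cube. Then $\Pi_\sigma b=\Pi b$, so $\Lambda$ is the same function of the run for every $\sigma$.

Apply (8) to $\Pi_\sigma$ with $\varphi=v\chi_\sigma$, and average over uniform $\sigma$. Writing $\bar{\mathbb P}$ for the joint law of $\sigma$ and the run, we obtain

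$$\bar{\mathbb E}\,\Lambda\{(v\chi_\sigma)\circ\operatorname{pa}^k\}=\mathbb E_\sigma\,\pi_\sigma(v\chi_\sigma h_\sigma),\qquad h_\sigma=\Pi_\sigma^kc_{\Pi_\sigma}. \tag{16}$$

We compute both sides to first order in $\delta$.

**Step 3: the right side of (16).** Let $h=\Pi^kc_\Pi$. By (2), $\|\pi_\sigma-\pi\|+\|\hat f_\sigma-\hat f\|_\infty\le C\delta$. For bounded $g$ we have $\Pi_\sigma g=\Pi g+\delta\lambda(\chi_\sigma g)u$. Hence, by (12),

$$\|\Pi_\sigma g-\Pi g'\|_s\le C\|g-g'\|_\infty+C\delta\|g\|_\infty .$$

Applying this to the terms of $c_{\Pi_\sigma}$, and then $k$ more times, gives $\|h_\sigma-h\|_s\le C\delta$. As densities,

$$\pi_\sigma=\pi_\sigma\Pi+\delta\,\pi_\sigma(u)\chi_\sigma,\qquad \|\pi_\sigma\Pi-\pi\|_s\le C\delta .$$

Consequently, uniformly on $\mathsf X$ and in $\sigma$,

$$\pi_\sigma h_\sigma=\pi h+\delta\,\pi(u)\chi_\sigma h+\delta e_\sigma+\mathcal O(\delta^2),\qquad \|e_\sigma\|_s\le C.$$

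Integrate this against $v\chi_\sigma$ and average over $\sigma$. The first term contributes zero. The third contributes $o(\delta)$, because the functions $ve_\sigma$ are equicontinuous and $\chi_\sigma$ has integral zero on each cube. For the second, note that $\chi_\sigma^2=\sum_j\psi_j^2$ is a fixed periodic function evaluated at $my$, so

$$\int g\sum_j\psi_j^2\,d\lambda\to\omega\lambda(g)\qquad\text{for every }g\in L^1(\lambda). \tag{17}$$

The right side of (16) is therefore

$$\delta\,\omega\,\pi(u)\lambda(vh)+o(\delta). \tag{18}$$

**Step 4: what the algorithm learns about $\sigma$.** For convenience, let calls continue at a fixed state after time $T$. Put $a_{tj}=u(X_t)\psi_j(Y_t)/p(X_t,Y_t)$. The likelihood of $\sigma$ after $t$ calls is proportional to $\prod_j\prod_{l\le t}(1+\sigma_j\delta a_{lj})$. Thus

$$M_j(t):=\bar{\mathbb E}(\sigma_j\mid\mathcal F_t)=\tanh B_j(t),\qquad B_j(t)=\sum_{l\le t}\operatorname{artanh}(\delta a_{lj}). \tag{19}$$

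Each $M_j$ is a martingale, and its increment at time $t$ is at most $C\delta\mathbf 1\{Y_t\in I_j\}$ in absolute value. Given $\sigma$ and $\mathcal F_{t-1}$, the event $Y_t\in I_j$ has probability at most $L/K$.

Let $M^*(t)=\max_j|M_j(t)|$. We claim that for large $m$, outside an event of probability at most $1/t_*$,

$$M^*(t)\le C\delta\quad(t\le\sqrt K),\qquad M^*(t)\le C\delta\,(1+\sqrt{t/K})\log K\quad(\text{all }t). \tag{20}$$

The probability that some cube receives $q$ of the first $\sqrt K$ responses is at most $K(L/\sqrt K)^q$. Since $t_*$ is polynomial in $K$, a large fixed $q$ gives the first bound.

The second bound is trivial for $t>t_*$. For $t\le t_*$, condition on $\sigma$. The increments of $B_j$ are bounded by $C\delta$ and have conditional variance at most $C\delta^2/K$. Their conditional means are $\mathcal O(\delta^2/K)$, since the term of first order in $\delta$ is $\delta u(X_t)\int\psi_j=0$. The accumulated drift is therefore at most $C\delta^2t/K\le C\delta\sqrt{t/K}$.

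By Freedman (1975), a martingale with increments bounded by $a$ and predictable variation at most $V$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2ax)\}$. A union bound over $j$ and $t\le t_*$ now proves (20), with a sufficiently large $C$.

**Step 5: removing long runs.** Conditioning on $\mathcal F_T$ shows that the left side of (16) equals $\bar{\mathbb E}F$, where

$$F=\sum_jM_j(T)\,\Lambda\{(v\psi_j)\circ\operatorname{pa}^k\}.$$

We define truncations $F_n$ and prove that

$$\lim_{n\to\infty}\limsup_{m\to\infty}\ \delta^{-1}\,\bar{\mathbb E}|F-F_n|=0. \tag{21}$$

Note that $\bar{\mathbb E}T^r\le C$, because every $p_\sigma$ belongs to $O$.

*Problem 1.* Let $F_n=F\mathbf 1\{T\le n\}$. Here $|F|\le CM^*(T)\le C$. Using (20) and $\min(1,x)\le x^{2r}$,

$$\bar{\mathbb E}|F-F_n|\le C\delta n^{-r}+C\delta K^{-r/2}\log K+C(\delta^2/K)^r\log K+C/t_* .$$

The third term has order $t_*^{-r}\log K$, which is $o(\delta)$ by (15) because $r>\alpha$. The second and fourth terms are also $o(\delta)$. This proves (21).

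*Problem 2.* Define

$$\Gamma_j(t)=\sum_{l\le t}W_l\,(v\psi_j)(\operatorname{pa}^kX_l),\qquad Q(t)=\sum_jM_j(t)\Gamma_j(t).$$

The $\Gamma_j$ are martingales under $\bar{\mathbb P}$, and also conditionally on $\sigma$. We have $F=HQ(T)$, and we put $F_n=HQ(T\wedge n)$. Let $\tau=T\wedge t_*$. Since $r>1/2+\alpha$, (15) gives

$$\bar{\mathbb E}\tau\le Ct_*^{1-r}=o(\sqrt K/\log K),\qquad t_*^{1/2-r}\log t_*=o(\delta). \tag{22}$$

We also use the bound $\bar{\mathbb E}(\sqrt T;T>x)\le Cx^{1/2-r}$.

First consider times after $\tau$. Given $\sigma$, the process $\Gamma^\sigma=\sum_j\sigma_j\Gamma_j$ is a martingale with bounded increments. Moreover $Q(S)=\bar{\mathbb E}\{\Gamma^\sigma(S)\mid\mathcal F_S\}$ for $S=\tau$ and $S=T$. Since $\{T>t_*\}\in\mathcal F_\tau$,

$$\bar{\mathbb E}|Q(T)-Q(\tau)|\le\bar{\mathbb E}|\Gamma^\sigma(T)-\Gamma^\sigma(\tau)|+2\,\bar{\mathbb E}\{|\Gamma^\sigma(\tau)|;T>t_*\}.$$

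The first term is at most $Ct_*^{1/2-r}$ by (13). For the second, $|\Gamma^\sigma(\tau)|\le Ct_*$ always. By Freedman's inequality it exceeds $\sqrt{t_*}\log t_*$ with probability smaller than any power of $1/t_*$. The total is at most $Ct_*^{1/2-r}\log t_*$, which is $o(\delta)$ by (22).

For $n<t\le\tau$, decompose the increments as

$$\Delta Q(t)=\sum_jM_j(t-1)\Delta\Gamma_j(t)+\sum_j\Gamma_j(t-1)\Delta M_j(t)+\sum_j\Delta M_j(t)\Delta\Gamma_j(t).$$

We bound in $L^1$ the sum over $t$ of each of the three parts.

(a) The first part is a martingale difference with conditional variance at most $CM^*(t-1)^2$. By (13) and (20), its contribution is at most

$$C\delta\,\bar{\mathbb E}(\sqrt T;T>n)+C\delta\log K\,\bigl\{\bar{\mathbb E}(\sqrt T;T>\sqrt K)+K^{-1/2}\,\bar{\mathbb E}\tau\bigr\}+Ct_*^{-1/2}.$$

The last term accounts for the event on which (20) fails. By (22), the whole is at most $C\delta n^{1/2-r}+o(\delta)$.

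(b) The second part is also a martingale difference. At most one $M_j$ changes at each time, so its conditional variance is at most $C\delta^2K^{-1}\sum_j\Gamma_j(t-1)^2$. At most one $\Gamma_j$ changes at each time, so Doob's inequality gives

$$\bar{\mathbb E}\max_{t\le\tau}\sum_j\Gamma_j(t)^2\le C\,\bar{\mathbb E}\tau .$$

By (13) and the Cauchy–Schwarz inequality, the contribution is at most $C\delta K^{-1/2}\,\bar{\mathbb E}\tau=o(\delta)$.

(c) The third part is bounded by $C\delta$. It vanishes unless $Y_t$ falls in the cube containing $\operatorname{pa}^kX_t$, and that cube is determined by $\mathcal F_{t-1}$. The contribution is at most $C\delta K^{-1}\,\bar{\mathbb E}\tau=o(\delta)$.

Since $r>1/2$, these bounds prove (21).

**Step 6: short runs.** Fix $n$. For each fixed $n'$, the likelihood ratio of the run under $\Pi_\sigma$ with respect to $\Pi$ tends to one uniformly on $\{T\le n'\}$. Since $T$ is finite under $\mathbb P_\Pi$, the law of the run under $\bar{\mathbb P}$ converges to $\mathbb P_\Pi$ in total variation. The variables $F_n/\delta$ are bounded uniformly in $m$. We may therefore compute the limit of their expectations under $\mathbb P_\Pi$.

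By (19), uniformly in $z\in\mathsf X$,

$$\delta^{-1}\sum_jM_j(T\wedge n)\,(v\psi_j)(z)=\sum_{t\le T\wedge n}\frac{u(X_t)v(z)}{p(X_t,Y_t)}\sum_j\psi_j(Y_t)\psi_j(z)+o(1).$$

If $Y_t\ne z$, the inner sum is zero for all large $m$. If $Y_t=z$, then $X_t=\operatorname{pa}(z)$ and the inner sum equals $\sum_j\psi_j(Y_t)^2$. For any bounded random variable $\zeta$, the measure $\mathbb E(\zeta;Y_t\in\cdot)$ is absolutely continuous. By (17), this last sum can therefore be replaced by $\omega$ in the limit of the expectations.

For a continuous function $g$ on $\mathsf X^2$, define

$$\mathcal J(g)=\mathbb E_\Pi\,\Lambda\bigl\{z\mapsto g(\operatorname{pa}^{k+1}z,\ \operatorname{pa}^kz)\bigr\},$$

and let $g_{u,v}(x,y)=u(x)v(y)/p(x,y)$. We have shown that $\delta^{-1}\bar{\mathbb E}F_n$ converges to $\omega$ times a truncation of $\mathcal J(g_{u,v})$. In Problem 1, the truncation restricts the expectation to $\{T\le n\}$. In Problem 2, it stops the sum in (7) at $T\wedge n$. These truncations converge to $\mathcal J(g_{u,v})$ as $n\to\infty$, by dominated convergence and (13).

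Combining this with (16), (18) and (21) gives $\mathcal J(g_{u,v})=\pi(u)\lambda(vh)$. Equivalently, for $g=g_{u,v}$,

$$\mathcal J(g)=\iint\pi(dx)\,p(x,y)\,g(x,y)\,h(y)\,dy .$$

The functions $g_{u,v}$ span a dense subspace of the continuous functions on $\mathsf X^2$. Both sides are continuous for the supremum norm, by (14) in the case of Problem 2. The identity therefore holds for $g(x,y)=\varphi(x)$, and this is (8) for $k+1$. ∎

### A.4 Proofs of Theorem 2 and its corollaries

**Proof of Theorem 2.** Part 1 follows from Propositions 1–3, with $r<r'<r_i$. For Algorithm 1 the number of rounds is geometric with mean $2L$. Wald's identity and subadditivity of $t\mapsto t^r$ then bound the total cost.

For part 2, suppose that $\mathbb E_\Pi T^r$ is bounded on a nonempty open set $O$ as in Proposition 4, and fix $\Pi\in O$. Take $\varphi=1$ on $\mathsf X$ in (8). The right side is then $\pi(c_\Pi)$ for every $k$.

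In Problem 1 this value is one. By (3), the left side is at most $\mathbb P(T\ge k)$, which tends to zero. This is a contradiction.

In Problem 2, (3) and (13) bound the left side by $C\,\mathbb E\sqrt{(T-k)_+}$, which also tends to zero. Thus $\pi(c_\Pi)=0$ whenever $b$ is the indicator of a dyadic cube. The map $b\mapsto\pi(c_\Pi)$ is linear and continuous on $L^2(\lambda)$, so it vanishes at $b=\hat f$ too. Its value there is $\int\pi(dx)\operatorname{Var}_{\Pi(x,\cdot)}(\hat f)$. Since $p\ge\beta$, the function $\hat f$ is constant almost everywhere. By (2) the same holds for $f=\mathbf 1_A$, contradicting $0<\lambda(A)<1$.

The map $\Pi\mapsto\mathbb E_\Pi T^r$ is the supremum of the continuous maps $\Pi\mapsto\mathbb E_\Pi(T\wedge n)^r$. Hence each set $\{\Pi\in\mathcal H:\mathbb E_\Pi T^r\le M\}$ is closed. The class $\mathcal H$ is convex and has $p=1$ as an interior point in the affine space. Every nonempty relatively open subset of $\mathcal H$ therefore contains a set $O$ as above. So these closed sets are nowhere dense, and Baire's theorem completes the proof. ∎

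**Proof of Corollary 2.** Identify $(\mathsf X,\nu)$ with $(\mathbb R/\mathbb Z,\lambda)$. The class $\mathcal K(\beta,\lambda)$ contains $\mathcal H$ for every $s>0$. Letting $s\to0$ in Theorem 2 shows that the critical moment is at most $1/2$.

Conversely,

$$\pi(A)=\lambda(A)+\sum_{k\ge0}\{\lambda\Pi^{k+1}(A)-\lambda\Pi^k(A)\},$$

and term $k$ is at most $\rho^k$ in absolute value. Estimate it by averaging over $\lceil\rho^{-2k}\rceil$ independent runs. By (10), condition (4) holds for every $r'<1/2$, with $\varepsilon_k=\rho^k$ and $n_k=C(k+1)\rho^{-2k}$. Proposition 1 applies. ∎

**Proof of Corollary 3.** The proof of Proposition 3 uses only $0\le f\le1$. Taking $r'=1/2$ there gives $\sum_\iota\varepsilon_\iota\sqrt{n_\iota}<\infty$, where $\iota$ ranges over the terms of (6). Select $\iota$ with probability $q_\iota\propto\varepsilon_\iota/\sqrt{n_\iota}$, and return $\xi_\iota/q_\iota$. This estimator is unbiased. Its second moment is at most $C\sum_\iota\varepsilon_\iota^2/q_\iota$, and its expected cost is at most $\sum_\iota q_\iota n_\iota$. Both sums are constant multiples of $\sum_\iota\varepsilon_\iota\sqrt{n_\iota}$. ∎
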